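# Deciding Block SOS Decomposability Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a polynomial is a sum of squares (SOS) is usually decided by a semidefinite program (SDP), whose cost is governed by its largest matrix block. Several preprocessing algorithms shrink the blocks by inspecting only the support. Li and Xia introduced *block SOS decomposable* polynomials to describe all that such algorithms could achieve with disjoint blocks. They asked for a recognition algorithm, and whether minimal coordinate projection already finds every such polynomial. We show that it does not, and that no polynomial-time algorithm does unless P = NP. For quartic forms with a basis of $N$ monomials, it is hard for the universal theory of the reals to distinguish indecomposable supports from supports that split into blocks of size at most $N^{\varepsilon}$. Overlapping blocks and auxiliary variables do not help: it is equally hard to decide whether the SOS cone of a support has an exact SDP formulation with blocks of constant size, or needs a block of size $N^{c}$ in every formulation. We also give a parity condition under which minimal coordinate projection is optimal.

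## 1 Introduction

A real polynomial is SOS exactly when it has a positive semidefinite Gram matrix [6], so the SOS decomposition problem is an SDP. For dense polynomials, no reformulation of this SDP has smaller blocks [2]. Savings must therefore come from structure, and the structure that is easiest to see is the support.

Dai and Xia [7] split an SOS problem into independent smaller ones. Permenter and Parrilo [12] compute a minimal coordinate projection, which block-diagonalizes the Gram matrix without loss. Later term sparsity methods [17, 18, 19] use related graph operations and also allow overlapping blocks. All of these find blocks by a combinatorial rule.

Li and Xia [10] defined *block SOS supports* by the effect required, namely that the blocks represent every SOS polynomial with the given support. They proved that block SOS decomposable polynomials have measure zero among SOS polynomials of bounded degree. That theorem leaves sparse supports untouched, and they closed with two questions. How can block SOS decomposable polynomials be found? Are they just the polynomials that minimal coordinate projection reduces?

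Behind both questions is the wish to know whether the best use of a support can be computed. We show that it cannot be computed efficiently, even approximately. Here $\forall\mathbb R\supseteq\mathrm{coNP}$ is the class of problems that reduce in polynomial time to the universal theory of the reals, and $N$ is the size of the Newton polytope basis. For supports of quartic forms we prove the following (Theorem 15).

1. Deciding whether a given partition is a block SOS support is $\forall\mathbb R$-complete.
2. For every $\varepsilon>0$, it is $\forall\mathbb R$-hard to distinguish supports that split into blocks of size at most $N^\varepsilon$ from supports that do not split at all.
3. It is $\forall\mathbb R$-hard to distinguish supports with an exact formulation by overlapping blocks of constant size from supports for which every exact SDP formulation has a block of size at least $N^c$. Here $c>0$ is an absolute constant.
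4. There are supports, with $N\to\infty$, whose minimal coordinate projection is the identity but which split into blocks of constant size.

The main difficulty is that a support contains no numbers. We build a graph whose edges are quadratic monomials. One part of it simulates the evaluation of a given quartic form $F$, with some error. A second part is a long chain of cancelling terms, in which any error becomes a much larger amount of slack. At the end of the chain are a few Gram entries, which are needed only if an error-free evaluation gives $F<0$.

Section 2 translates block SOS supports into the language of vector configurations and proves the parity condition (Proposition 5). Section 3 constructs the support. Section 4 treats nonnegative $F$ (Theorem 10), and Section 5 treats all other $F$ (Theorem 13). Section 6 derives the main results, and Section 7 concludes.

## 2 Block SOS Supports and Configurations

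### 2.1 Notations

Let $S(f)$ be the support of $f\in\mathbb R[\bar x]$. For $Q\subseteq\mathbb N^n$, let $\sum\mathbb R[\bar x]_Q^2$ be the cone of sums of squares of polynomials supported in $Q$. Put
$$\Sigma(T)=\{f\mid f\text{ is SOS and }S(f)\subseteq T\}.$$
All vectors lie in an infinite-dimensional real Hilbert space, so new orthogonal directions are always available. The all-ones matrix is $J$.

The *semidefinite extension degree* $\operatorname{sxdeg}K$ of a convex set $K$ is the least $k$ such that $K$ is an affine image of a set defined by finitely many linear matrix inequalities of size at most $k$. If $\Sigma(T)\subseteq\sum_i\sum\mathbb R[\bar x]_{Q_i}^2$ for possibly overlapping sets $Q_i$, then $\operatorname{sxdeg}\Sigma(T)\le\max_i\#Q_i$.

We use the following known results.

- **(F1)** If $f=\sum f_i^2$, then $2S(f_i)\subseteq\operatorname{conv}S(f)$ [14]. For finitely many finite sets $Q_i$, the cone $\sum_i\sum\mathbb R[\bar x]_{Q_i}^2$ is closed [10].
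- **(F2)** A partial symmetric matrix that is specified and positive semidefinite on each bag of a tree decomposition has a positive semidefinite completion [8].
- **(F3)** We have $\operatorname{sxdeg}\mathbb S_+^k=k$ [2]. The degree does not increase under affine images, affine preimages or passage to the dual cone. The degree of an intersection is at most the larger of the two degrees, and $\operatorname{sxdeg}\operatorname{cone}(K)\le\max\{2,\operatorname{sxdeg}K\}$ [16, Lemma 1.4, Propositions 1.6 and 1.7].
- **(F4)** Deciding whether a quartic form with integer coefficients is nonnegative is $\forall\mathbb R$-complete [5, Theorem 2.3]. See [15] for an earlier result in higher degree.

### 2.2 Main concept

**Definition 1 ([10]).** Pairwise disjoint sets $Q_1,\dots,Q_m$ form a *block SOS support* of $T$ if every SOS polynomial $f$ with $S(f)=T$ lies in $\sum_i\sum\mathbb R[\bar x]_{Q_i}^2$. It is *proper* if each $Q_i$ is nonempty and no single cone $\sum\mathbb R[\bar x]_{Q_i}^2$ contains all these $f$. If a proper one exists, $T$ is *block SOS decomposable*.

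**Definition 2.** Call $T$ a *0/1 support with basis $Q$* if $Q\subseteq\{0,1\}^n$ and $\{2a\mid a\in Q\}\subseteq T\subseteq Q+Q$.

A pair $\{a,b\}$ of distinct elements of $Q$ is *visible* if $a+b\in T$. A *relation* is an identity $a+b=c+d$ between two different pairs.

A *configuration* is a family of vectors $(v_a)_{a\in Q}$. It *satisfies* the relation if $\langle v_a,v_b\rangle=\langle v_c,v_d\rangle$, and it is *consistent* if it satisfies all relations. Its *data* are the numbers $|v_a|^2$ and the inner products of the visible pairs. It is *repairable* if some consistent configuration has the same data.

A partition $\mathcal P$ of $Q$ *cuts* a pair whose elements lie in different blocks. A *$\mathcal P$-configuration* is one that satisfies every relation in which neither pair is cut.

**Lemma 3.** *Let $T$ be a 0/1 support with basis $Q$.*

*(a) The data of consistent configurations form the closed cone $\Sigma(T)^*$.*

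*(b) After exponents outside $Q$ are discarded, the block SOS supports of $T$ are exactly the partitions $\mathcal P$ of $Q$ that cut no visible pair and for which every $\mathcal P$-configuration is repairable.*

*(c) $T$ is block SOS decomposable if and only if there is such a partition with at least two blocks.*

*Proof.* The only lattice points of $\operatorname{conv}Q$ are those of $Q$. By (F1), every SOS decomposition of an element of $\Sigma(T)$ uses only exponents in $Q$.

A linear functional $L$ is nonnegative on $\sum\mathbb R[\bar x]_B^2$ exactly when $(L(\bar x^{a+b}))_{a,b\in B}$ is the Gram matrix of a family of vectors. So consistent configurations represent the dual cone of $\sum\mathbb R[\bar x]_Q^2$. Their data form a cone whose dual is $\Sigma(T)$. This cone is closed, because the norms bound all inner products. This proves (a).

The polynomial $f_0=\sum_a\bar x^{2a}+\sum_{\{a,b\}\text{ visible}}(\bar x^a+\bar x^b)^2$ has support $T$. Adding small multiples of $f_0$ shows that polynomials with support exactly $T$ are dense in $\Sigma(T)$. By (F1), the condition in Definition 1 therefore says that
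$$\Sigma(T)\subseteq\sum_i\sum\mathbb R[\bar x]_{Q_i}^2 .$$
Applied to the summands of $f_0$, this forces the blocks to cover $Q$ and to cut no visible pair. For such a partition, the functionals that are nonnegative on the right-hand side have the same data as the $\mathcal P$-configurations. Duality and (a) now give (b).

A block containing $Q$ represents all of $\Sigma(T)$, and a proper subset of $Q$ cannot represent $f_0$. This gives (c). ∎

We will use the case where $Q$ is the edge set of a simple graph, the edge $pq$ standing for the exponent of $x_px_q$. Then $T$ is a support of quartic forms. The relations are exactly the 4-cycles, which we call *squares*. The two pairs of a square are its pairs of opposite edges.

### 2.3 Related work

We first restate the method of [12] for 0/1 supports.

**Definition 4.** Start from the partition of $Q$ into the connected components of the graph of visible pairs. While some relation $a+b=c+d$ has $a,b$ in one block and $c,d$ in different blocks, merge the blocks of $c$ and $d$. Denote the result by $\mathcal P^*$.

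A coordinate projection keeps the Gram entries inside a family of disjoint blocks [12, Lemmas 1 and 2]. To preserve the affine space of Gram matrices of $f$, it must keep all entries that contribute to a nonzero coefficient. It must keep all or none of those that contribute to a given zero coefficient. Hence $\mathcal P^*$ is the minimal coordinate projection for every $f$ with $S(f)=T$, and it is a block SOS support [10]. It is also the partition at which the block closure iteration of [18] stabilizes on the basis $Q$.

To a relation $a+b=c+d$, associate the vector $\mathbf e_a+\mathbf e_b-\mathbf e_c-\mathbf e_d\in\mathbb Z^Q$.

**Proposition 5.** *Suppose that every set of relation vectors that is linearly independent over $\mathbb Q$ remains independent modulo 2. Then a partition of $Q$ is a block SOS support if and only if it is a coarsening of $\mathcal P^*$.*

*Proof.* Coarsenings of $\mathcal P^*$ are block SOS supports. Suppose that a block SOS support $\mathcal P$ is not such a coarsening. Take the first step in Definition 4 that joins a pair $\{c,d\}$ cut by $\mathcal P$, and let $a+b=c+d$ be the relation used.

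Call a relation internal if $\mathcal P$ cuts neither of its pairs. Modulo 2, the indicator vector of the block of $c$ is orthogonal to all internal relations, but not to $a+b=c+d$. By the hypothesis, this relation is not a rational combination of internal ones. So some $u\in\mathbb R^Q$ is orthogonal to all internal relations and has $u_a+u_b>u_c+u_d$.

For a unit vector $v_*$, the vectors $v_e=\exp(u_e)v_*$ form a $\mathcal P$-configuration. In a repair $v'$, the two vectors of each visible pair point in the same direction. All earlier merging steps used internal relations, so by induction the same is true of the pairs they join. Thus
$$\langle v'_c,v'_d\rangle=\langle v'_a,v'_b\rangle=\exp(u_a+u_b)>|v'_c||v'_d|,$$
which is impossible. ∎

Supports of quadratic forms have no relations, so Proposition 5 applies to them. Degree four is therefore the first degree in which hardness can occur.

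The optimality results of [12, 13] compare projections with other projections, whereas Definition 1 allows a polynomial to receive an unrelated Gram matrix. Li and Xia [10] observed that a minimal coordinate projection can keep unnecessary monomials, but the support in their example is still split by that projection. For univariate polynomials nonnegative on a half-line, Averkov and Scheiderer [3] bound the block size by the number of terms.

Two known hardness results are related to ours. Finding a chordal extension with smallest cliques is NP-hard [1], but this concerns one way of forming blocks. Containment of spectrahedra is coNP-hard [9], but those instances have freely chosen coefficients. To our knowledge, no hardness result was known for Definition 1 or for $\operatorname{sxdeg}\Sigma(T)$.

Our simulation of arithmetic by linear dependence is in the tradition of Mnëv's universality theorem [11]. Lemma 9 rests on the angle inequality from positive semidefinite completion [4].

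## 3 A Support That Encodes a Quartic Form

Fix a quartic form $F\in\mathbb Z[Y_1,\dots,Y_n]$ and an integer $M\ge4$. *Polynomially bounded* refers to $M$ and the bit size of $F$.

### 3.1 Averages of monomials

Let $\pi=(\pi_0,\dots,\pi_n)=(2,3,5,\dots)$ list the first primes. Define $P(t_0,\dots,t_n)$ by substituting
$$Y_i=t_i-1-(\pi_i-1)(t_0-1)$$
into $F$. Then $P(1,\dots,1)=0$ and $P(\pi+\epsilon(0,Y))=\epsilon^4F(Y)$. So $P\ge0$ if $F\ge0$, and otherwise $P$ is negative at points arbitrarily close to $\pi$.

Write $P=P_+-P_-$, where $P_+$ and $P_-$ are sums of monic monomials, with repetitions. The two lists have equal length because $P(1,\dots,1)=0$. Pad both with the monomial 1 until this length is a power of two, and sort each by decreasing value at $\pi$.

Put a complete binary tree on each list. Turn a node into a leaf if all the monomials below it are equal. Every remaining inner node contains a boundary between two runs of equal monomials. So the two pruned trees have polynomially bounded size and can be computed in polynomial time.

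Let $P_\nu$ be the average of the monomials below a node $\nu$. Distinct monomials have distinct values at $\pi$. Hence, near $\pi$, an inner node $\nu$ with left child $\nu'$ and right child $\nu''$ satisfies
$$P_\nu=\tfrac12(P_{\nu'}+P_{\nu''}),\qquad 0<P_{\nu''}\le P_{\nu'}.$$

### 3.2 The graph

We build a graph $H$ with five types of edges: *scalar* edges, *unit* edges, *companions*, *probes* and *carriers*. Each scalar edge $e$ has a formal variable $s_e$. A *new scalar* is the variable of a new isolated scalar edge.

Along the way we record monomial *equations* between these variables. A scalar edge is *fixed* if we record $s_e=1$. We also record *tests* $(e,S)$, where $S$ consists of one or two edges. A test expresses the wish that $v_e$ lie in the span of the vectors of $S$.

Give the edges orientations. To *link* edges $xy$ and $x'y'$ with value $\sigma$, add a scalar edge $xx'$ with the equation $s_{xx'}=\sigma$, and a fixed edge $yy'$. This creates a *link square*.

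Begin with an isolated scalar edge $e_0$.

**Step 1: arithmetic.** Introduce new scalars $\xi_0,\dots,\xi_n$, and a new scalar $\mu_\nu$ for each node of the two trees. For a leaf with monomial $t^\alpha$, record $\mu_\nu=\xi^\alpha$.

For an inner node, put $\sigma=\mu_\nu/\mu_{\nu'}$ and $\chi=\mu_{\nu''}/\mu_{\nu'}$, and add five new unit edges $u_1,\dots,u_5$. Link

- $u_1$ with $u_2$, and $u_2$ with $u_3$, with value $\sigma$;
- $u_1$ with $u_3$, with value $\chi^2$;
- $u_4$ with $u_5$, with value $\chi/\sigma$.

Record the test $(u_2,\{u_1,u_3\})$. Put $\tau=\mu_+^2/\mu_-^2$, where $\mu_\pm$ belong to the two roots.

**Step 2: final squares.** Let $G$ be the complete graph $K_M$ with every edge subdivided once, and number its vertices $1,\dots,g$. It is bipartite, it has no 4-cycle, and it stays connected when any edge is deleted.

Add unit edges $\beta_i=p_iq_i$ for $1\le i\le g$. For $ij\in E(G)$, add unit edges $p_ip_j$ and $d_{ij}=q_iq_j$. This gives the *final relations*
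$$p_ip_j+d_{ij}=\beta_i+\beta_j. \tag{1}$$
For each $ij\in E(G)$, add a new unit edge $u_{ij}$ and a new fixed edge $e_{ij}$. Link $d_{ij}$ with $u_{ij}$, and $u_{ij}$ with $e_{ij}$, both with value $\tau$.

**Step 3: a torus.** Let $k\ge4$ be an even integer, chosen in Step 7. Add the grid graph on $\mathbb Z_{2k+2}\times\mathbb Z_{2k}$. The staircase
$$z_{2i}=(i,i),\qquad z_{2i+1}=(i+1,i)$$
is a Hamiltonian cycle of length $m=4k(k+1)$. Put $a_j=z_jz_{j+1}$ for $j\in\mathbb Z_m$.

For even $j$, let $b_j$ and $c_j$ be the translates of $a_j$ by $(0,-1)$ and $(0,1)$. For odd $j$, use $(-1,0)$ and $(1,0)$. Each edge off the staircase occurs exactly once as a $b_j$ and exactly once as a $c_j$.

Delete $a_0$. The remaining faces are
$$a_{j-1}+c_{j-1}=a_j+b_j\qquad(2\le j\le m-1). \tag{2}$$
Eight edges are *special*. The edge $a_1$ and the edges $b_j,c_j$ with $j\in\{-1,0,1\}$ are fixed scalar edges. The edge $a_{-1}$ is a unit edge, called the *root*. The edges $a_2,\dots,a_{m-2}$ are the carriers, and the remaining edges of the torus are the probes.

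**Step 4: strips.** For each $ij\in E(G)$, add a path $w_0,\dots,w_6$ with $w_0w_1=a_{-1}$ and $w_5w_6=p_ip_j$, where $w_2,w_3,w_4$ are new. Its edges $r_l=w_lw_{l+1}$ are unit edges, called *relays*.

For $1\le l\le5$, join a new vertex $w'_l$ to $w_{l-1}$ and $w_{l+1}$ by fixed edges. This gives
$$r_{l-1}+w'_lw_{l+1}=r_l+w'_lw_{l-1}\qquad(1\le l\le5). \tag{3}$$
Call $w'_lw_{l-1}$ the *entry* of $r_l$, and $w'_lw_{l+1}$ an *exit* of $r_{l-1}$. The entry of the root is $b_{-1}$, and the exit of $r_5$ is $d_{ij}$.

**Step 5: prisms.** For every unit edge $u$, add two new companions $u',u''$. Link the three edges pairwise with value 1. Record the tests $(u,\{u'\})$, $(u,\{u''\})$ and $(u',\{u''\})$.

**Step 6: equations.** All edges added in this step are scalar. Add a vertex $o$. Join it by a new path of length two, a *tether*, to each endpoint of the existing scalar edges. A scalar edge $e$ and the tethers of its ends form a cycle of length five, the *loop* of $e$.

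Clear denominators in each recorded equation and pad with $s_{e_0}$, so that it reads
$$s_{e_1}s_{e_3}\cdots s_{e_{2l-1}}=s_{e_2}s_{e_4}\cdots s_{e_{2l}}.$$
Starting at $o$, traverse the loops of $e_1,\dots,e_{2l}$, and then traverse the loop of $e_0$ another $2l$ times. Always use the same direction on the loop of $e_0$, and choose the other directions successively so that the walk never backtracks. This gives a closed walk $\omega_0,\dots,\omega_{2L-1}$ with $L=10l$.

Attach a *disc* to this walk. It consists of two new cycles $(\omega'_i)$ and $(\omega''_i)$ of length $2L$, the spokes $\omega_i\omega'_i$ and $\omega'_i\omega''_i$, and the chords $\omega''_i\omega''_{2L-1-i}$ for $1\le i\le L-2$. All its faces are squares.

**Step 7: probes.** Record the test $(e,\{e_0\})$ for each scalar edge $e\ne e_0$. Record a test $(e,\{e'\})$ for each pair of opposite scalar edges in a link square or a disc face.

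The number of tests is polynomially bounded and does not depend on $k$. Let $C$ be the integer of Lemma 8 below, which has the same two properties. Put
$$K=8(g+1)C,$$
and take $k=2K\cdot(\text{number of tests})$.

For $x\neq0$, *column* $x$ consists of the edges from $(x,y)$ to $(x+1,y)$. It contains $k$ carriers and $k$ probes in alternation. The edges $b_j,c_j$ of a carrier $a_j$ in the column are its two neighbouring probes.

Assign $K$ columns to each test, using each column at most once. Along a column assigned to $(e,S)$, give the probes $h$ alternately the sets $S_h=\{e\}$ and $S_h=S$. Give every other probe the set $S_h=\{e_0\}$.

### 3.3 The support

Let $Q=E(H)$. Let $T$ consist of all $2e$ with $e\in Q$ and the sums of the following pairs:

- the opposite pairs of link squares and disc faces;
- $\{e,e_0\}$, where $e\neq e_0$ is a scalar edge, a unit edge of Step 1, some $d_{ij}$, some $u_{ij}$, or $\beta_1$;
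- $\{h,e\}$, where $h$ is a probe and $e\in S_h$.

For each test $(e,S)$, all pairs in $S\cup\{e\}$ are visible. The whole construction takes polynomial time.

Let $u$ be a relay, or an edge $\beta_i$ with $i\ne1$. The *cluster* of $u$ consists of $u$, its two companions, and the columns assigned to the three tests of its prism. No visible pair leaves a cluster. A pair of a relation leaves the cluster only if it contains $u$ and belongs to (1), (2) or (3). So applying an orthogonal map to the vectors of a cluster preserves the data and all other relations.

**Lemma 6.** *The squares of $H$ are the link squares, the disc faces, and (1)–(3). The visible pairs are exactly those listed. The partition $\mathcal P^*$ has one block.*

*Proof.* Each piece added in Steps 1–5, taken alone, has only the stated squares. Where a piece is glued to the existing graph, consider a path through new vertices between two distinct old vertices. Either it has length at least four, or it has length three and its ends are adjacent in the piece. So gluing creates no further square. The same holds for the tethers.

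The new vertices of a disc span only faces, and each has at most one old neighbour. A square containing both old and new vertices therefore uses exactly two spokes $\omega_i\omega'_i$ and $\omega_j\omega'_j$. Either $j=i\pm1$, and the square is a face, or $j=i\pm2$ and $\omega_i=\omega_j$. The second case is excluded because the walk does not backtrack.

No pair of (1)–(3) is listed, and both pairs of every other square are listed. This proves the second claim.

By inspection, chains of visible pairs have the following property:

$(*)$ They join every edge other than a carrier to $e_0$, to a relay, or to some $\beta_i$. They also join $b_j$ to $c_j$ for $2\le j\le m-2$.

Now run Definition 4, starting from $a_1$ and $c_1$, which lie in the block of $e_0$. The relations (2) successively join each carrier $a_j$ to $b_j$, and hence to $c_j$. Then (2) and (3) join all relays to $e_0$. Finally, (1) joins all the $\beta_i$ to $\beta_1$. ∎

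## 4 Nonnegative Forms Give Small Blocks

Assume in this section that $F\ge0$. Call a configuration *almost consistent* if it satisfies all relations except possibly the final ones. We show that every such configuration $v$ is repairable.

Add to all the vectors one small common vector orthogonal to them. This preserves the relations. By Lemma 3(a), we may thus assume that all inner products $\langle v_e,v_{e'}\rangle$ are nonzero.

Let $\cos(e,S)$ be the cosine of the angle between $v_e$ and the span of the vectors of $S$. Define $\Lambda\ge1$ and $\Delta\ge0$ by
$$\Lambda^{-1}=\exp(-\Delta)=\min_{\text{tests }(e,S)}\cos(e,S).$$

Fix a unit vector $v_*$ on the line of $v_{e_0}$. For scalar edges, put $s_e=\langle v_e,v_*\rangle$. Any rescaling $v_{pq}\mapsto\lambda\lambda_p\lambda_qv_{pq}$ with nonzero factors preserves the relations, repairability and $\Delta$.

The tethers form a tree, so a rescaling makes $s_e=1$ on all tether edges. We then obtain $s_{e_0}=1$ by varying $\lambda$ and compensating at the midpoints of the tethers. Call such a configuration *normalized*.

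We measure errors in the invariant metric on the multiplicative group $\mathbb R\setminus\{0\}$ given by
$$\delta(\sigma,\sigma')=\bigl|\log|\sigma/\sigma'|\bigr|+\begin{cases}0,&\sigma\sigma'>0,\\2,&\sigma\sigma'<0.\end{cases}$$
Note that $\delta(\sigma,1)\le\eta$ implies $|\sigma-1|\le\exp(\eta)-1$.

**Lemma 7.** *Let $u_1,u_2,u_3$ be unit vectors, and put $A=\langle u_1,u_2\rangle$, $B=\langle u_2,u_3\rangle$, $D=\langle u_1,u_3\rangle$. Suppose that*
$$\delta(A,\sigma),\ \delta(B,\sigma),\ \delta(D,\chi^2)\le\eta,\qquad|\chi|\le\exp(\eta)|\sigma|,$$
*and that the projection of $u_2$ onto the span of $u_1,u_3$ has length $\ell\ge\exp(-\eta)$. Then $\delta\bigl(\sigma^2,\tfrac12(1+\chi^2)\bigr)=O(\eta)$, with an absolute constant.*

*Proof.* We have
$$\ell^2=\frac{(A+B)^2}{2(1+D)}+\frac{(A-B)^2}{2(1-D)},$$
where a term with zero denominator is omitted.

First let $\eta$ be below a small absolute constant. Then $A,B=\sigma+O(\eta)$ and $D=\chi^2+O(\eta)$, with $D>0$. The first term equals $2\sigma^2/(1+\chi^2)+O(\eta)$, and it is at most 1. It remains to bound it from below.

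If $1-D>\eta$, the second term is $O(\eta)$, so the first is at least $1-O(\eta)$. If $1-D\le\eta$, then $\chi^2=1+O(\eta)$ and $\sigma^2\ge\exp(-2\eta)\chi^2$, which gives the same bound.

For larger $\eta$, it suffices to show that $\log\sigma^2$ and $\log(1+\chi^2)$ are $O(\eta)$. Both $|\sigma|$ and $\chi^2$ are at most $\exp(\eta)$. If $|D|\ge\frac12$, then
$$\sigma^2\ge\exp(-2\eta)\chi^2\ge\tfrac12\exp(-3\eta).$$
If $|D|<\frac12$, then $\exp(-2\eta)\le\ell^2\le2(A^2+B^2)\le4\exp(2\eta)\sigma^2$. ∎

**Lemma 8.** *There is a positive integer $C$, given by a fixed polynomial in $M$ and the size of $F$ and independent of $k$, such that every normalized almost consistent configuration has the following properties.*

*(a) $\Lambda^{-C}\le|v_e|\le\Lambda^C$ for every unit edge and every fixed edge $e$.*

*(b) If $b$ is the entry and $c$ is an exit of a relay, then*
$$\left|\frac{\langle v_b,v_c\rangle}{|v_b|^2}-1\right|\le\Lambda^C-1.$$

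*Proof.* Write $\sigma\approx\sigma'$ if $\delta(\sigma,\sigma')$ is at most $\Delta$ times a polynomially bounded factor independent of $k$.

*Scalars.* The tests give $|v_e|\approx|s_e|$ for scalar $e$. For opposite scalar edges $e,e'$ of a link square or disc face, they give
$$\Lambda^{-1}\le\left|\frac{\langle v_e,v_{e'}\rangle}{s_es_{e'}}\right|\le\Lambda^2.$$
If $\Delta<1/3$, the lines of both vectors make an angle less than $\pi/4$ with $v_*$, so the quotient is positive. Hence $\delta(\langle v_e,v_{e'}\rangle,s_es_{e'})\le8\Delta$ for every $\Delta$.

*Equations.* By the preceding estimate, the alternating product of the $s_e$ around each disc face is $\approx1$. Regarded as a plane graph, a disc is bipartite. Orient its edges from one colour class to the other. Then the face products multiply to the alternating product along the boundary walk.

Tether edges and $e_0$ contribute 1 to this product. Since loops have odd length, the edges $e_1,e_2,\dots$ enter with alternating exponents. Thus every recorded equation holds up to $\approx$. In particular, edges $u,u'$ linked with value $\sigma$ satisfy $\langle v_u,v_{u'}\rangle\approx\sigma$.

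*Norms.* The three inner products in a prism are $\approx1$. Its three tests give
$$|v_u|^2\approx\left|\frac{\langle v_u,v_{u'}\rangle\langle v_u,v_{u''}\rangle}{\langle v_{u'},v_{u''}\rangle}\right|\approx1.$$
This proves (a).

*Arithmetic.* At an inner node, the link between $u_4$ and $u_5$ bounds $|\chi/\sigma|$ as Lemma 7 requires. Applying that lemma to the normalized vectors of $u_1,u_2,u_3$ gives
$$\mu_\nu^2\approx\tfrac12(\mu_{\nu'}^2+\mu_{\nu''}^2).$$
Averaging positive numbers does not increase their largest $\delta$-error. So errors only add along the depth of the trees, and
$$\tau\approx P_+(\xi_0^2,\dots,\xi_n^2)/P_-(\xi_0^2,\dots,\xi_n^2)\ge1.$$
On the other hand, $\tau\approx\langle v_{d_{ij}},v_{u_{ij}}\rangle$, and these two vectors have norms $\approx1$. Hence $\tau\approx1$.

It follows that the squared distances between consecutive vectors of
$$v_{d_{ij}},\quad v_{u_{ij}},\quad v_{e_{ij}},\quad v_*$$
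are at most $\Lambda^{C'}-1$, with $C'$ polynomially bounded. The same bound holds for $|v_e-v_*|^2$ when $e$ is fixed. Bounds of this form survive addition and multiplication by $\Lambda^{C'}$, after enlarging $C'$ by a constant factor. Now (b) follows from
$$2\langle v_b,v_c\rangle=|v_b|^2+|v_c|^2-|v_b-v_c|^2.\qquad∎$$

The next lemma passes a reduced inner product through one carrier.

**Lemma 9.** *Let $a,b,c,b',c'$ be nonzero vectors with $|b'|=|b|$, $|c'|=|c|$ and $|\langle b',c'\rangle|\le|\langle b,c\rangle|$. Let $|\kappa|\le|\langle a,b\rangle|$. Then there is a vector $a'$ with $|a'|=|a|$, $\langle a',b'\rangle=\kappa$ and*
$$|\langle a',c'\rangle|\le\min\left\{|\langle a,c\rangle|,\ |\kappa|\frac{|\langle b',c'\rangle|}{|b|^2}\right\}.$$

*Proof.* Rescale so that all five vectors have length one. Write $|\kappa|=\cos\phi$ and $|\langle b',c'\rangle|=\cos\theta$, with $\phi,\theta\in[0,\pi/2]$. The attainable values of $\langle a',c'\rangle$ form an interval with centre $\pm\cos\phi\cos\theta$ and radius $\sin\phi\sin\theta$. Their least absolute value is
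$$\max\{0,\cos(\phi+\theta)\}\le\cos\phi\cos\theta.$$
The left side is nonincreasing in both angles. At the corresponding angles of $a,b,c$, which are no larger, it is a lower bound for $|\langle a,c\rangle|$. ∎

**Theorem 10.** *If $F\ge0$, every almost consistent configuration is repairable. Consequently, the clusters of $\beta_2,\dots,\beta_g$ and the complement of their union form a proper block SOS support $\mathcal P_0$ of $T$.*

*Proof.* Normalize the configuration. We alter it in four stages, none of which changes its data.

*Probes.* Choose a test $(e,S)$ with $\cos(e,S)=\Lambda^{-1}$, and consider each of its $K$ columns. If two consecutive probes in the column have absolute cosine at most $\Lambda^{-1}$, leave the column alone.

Otherwise, reset every probe $h$ in the column. Keep the projection of $v_h$ onto the span of the vectors of $S_h$. Replace the remaining component by one of equal length in a new orthogonal direction. All consecutive probes then have absolute cosine at most $\Lambda^{-1}$, which is less than before.

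Thus no number $|\langle v_{b_j},v_{c_j}\rangle|$ with $2\le j\le m-2$ has increased, and now
$$\prod_{j=2}^{m-2}\frac{|\langle v_{b_j},v_{c_j}\rangle|}{|v_{b_j}||v_{c_j}|}\le\Lambda^{-K}.$$

*Carriers.* Put $\kappa_2=\langle v_{a_1},v_{c_1}\rangle$. For $j=2,\dots,m-2$, use Lemma 9 to replace $v_{a_j}$ so that $\langle v_{a_j},v_{b_j}\rangle=\kappa_j$. Then put $\kappa_{j+1}=\langle v_{a_j},v_{c_j}\rangle$.

The original configuration satisfied (2), so the first bound in Lemma 9 allows the induction to continue. The second bound controls $\kappa=\kappa_{m-1}$. The product of $|v_{c_j}|/|v_{b_j}|$ over all $j\in\mathbb Z_m$ is 1, so Lemma 8(a) gives
$$|\kappa|\le|v_{a_1}||v_{c_1}|\,\Lambda^{-K}\prod_{j=-1}^{1}\frac{|v_{b_j}|}{|v_{c_j}|}\le\Lambda^{8C-K}=\Lambda^{-8gC}. \tag{4}$$

*Relays.* Treat the root first, and then follow each strip. For a relay $r$ with entry $b$, the preceding relation prescribes a value $\kappa_r$ for $\langle v_r,v_b\rangle$. At the root this value is $\kappa$.

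Replace $v_r$ by $\kappa_rv_b/|v_b|^2$ plus a component in a new orthogonal direction, keeping its length. Move its cluster along with it by an orthogonal map. Each exit $c$ then satisfies
$$\langle v_r,v_c\rangle=\kappa_r\frac{\langle v_b,v_c\rangle}{|v_b|^2}.$$
The length can be kept, because Lemma 8 and (4) give
$$|\kappa_r|\le|\kappa|\Lambda^{5C}\le\Lambda^{-2C}\le|v_r||v_b|.$$

*Final relations.* It remains to find unit directions for the $v_{\beta_i}$ with inner products $\kappa\lambda_{ij}$ for $ij\in E(G)$. Here $\lambda_{ij}$ is a product of six quotients from Lemma 8(b), divided by $|v_{\beta_i}||v_{\beta_j}|$. The inequality $1+|xy-1|\le(1+|x-1|)(1+|y-1|)$ gives
$$|\lambda_{ij}-1|\le\Lambda^{8C}-1.$$
Since $G$ is bipartite, reversing the directions on one side lets us assume $\kappa\ge0$.

Let $E$ be the symmetric matrix with entries $\lambda_{ij}-1$ on the edges of $G$ and zero elsewhere. Then
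$$\|E\|\le g(\Lambda^{8C}-1)\le\Lambda^{8gC}-1.$$
By (4), the matrix $(1-\kappa)I+\kappa J+\kappa E$ is positive semidefinite. It has unit diagonal and the required entries. Realize it as a Gram matrix with the direction of $v_{\beta_1}$ unchanged, and move the clusters of the other $\beta_i$ accordingly. The resulting configuration is consistent.

The partition $\mathcal P_0$ cuts no visible pair, and the only relations with a cut pair are the final ones. Lemma 3 completes the proof. ∎

**Proposition 11.** *There is an absolute constant $k_0$ with the following property. If $F\ge0$, then $\Sigma(T)\subseteq\sum_i\sum\mathbb R[\bar x]_{B_i}^2$ for some sets $B_i\subseteq Q$ of size at most $k_0$.*

*Proof.* Let $\Gamma$ be the graph on $Q$ formed by the visible pairs and the pairs of all non-final relations. We show that its treewidth is bounded.

Delete from $\Gamma$ the set $X$ consisting of the eight special edges and the five edges of the loop of $e_0$. Leave out probes, carriers and disc edges for the moment. What remains has components of bounded size. Each component lies in one gadget of Step 1 or 2 with its companions, in one prism with the entry and exit of its relay, or in one pair of scalar edges.

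In a disc, opposite pairs form two cycles of spokes and a number of paths. Each path joins an edge in the first half of the boundary walk to an edge in the second half, and the latter lies in $X$. So the discs add only pendant paths and separate paths and cycles.

Finally, the probes and carriers form paths and cycles. The other neighbours of each such path or cycle lie in $X$, or in a clique $S\cup\{e\}$ of size at most three. These additions keep the treewidth bounded, and restoring $X$ increases it by at most 13.

Let the $B_i$ be the bags of a tree decomposition of $\Gamma$ of bounded width. Suppose that a functional $L$ is nonnegative on every $\sum\mathbb R[\bar x]_{B_i}^2$. By (F2), some configuration has the norms prescribed by $L$ and the prescribed inner products on $\Gamma$. It is almost consistent, hence repairable. So $L$ is nonnegative on $\Sigma(T)$, and the claim follows by duality and (F1). ∎

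## 5 Other Forms Give One Block

Assume now that $F$ takes a negative value. Choose $t$ near $\pi$ with $P(t)<0$, and put $\xi_i=\sqrt{t_i}$ and $\mu_\nu=\sqrt{P_\nu(t)}$. Then $0<\tau<1$, and at each inner node
$$0<\chi\le\sigma\le1,\qquad 2\sigma^2=1+\chi^2.$$

Give the other scalar edges of Steps 1–5 the values in their equations. Give $e_0$ and the tether edges the value 1. The alternating product along each boundary walk is then 1, so there are $\zeta_i>0$ with $s_{\omega_i\omega_{i+1}}=\zeta_i\zeta_{i+1}$. Give the spoke $\omega_i\omega'_i$ the value $\zeta_i$, and give all other edges of the disc the value 1.

For $\gamma\in[2\tau^2-1,1]^{E(G)}$, define a configuration as follows.

- Scalar edges have $v_e=s_ev_*$, and relays have the vector $v_*$.
- The unit edges of Step 1 have unit vectors with the prescribed inner products, chosen independently of $\gamma$. Since $2\sigma^2=1+\chi^2$, the vector of $u_2$ bisects those of $u_1$ and $u_3$.
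- The edge $u_{ij}$ has a unit vector at angle $\arccos\tau$ from $v_*$. The edge $d_{ij}$ has a unit vector at the same angle from $v_{u_{ij}}$, with $\langle v_{d_{ij}},v_*\rangle=\gamma_{ij}$.
- The $\beta_i$ have arbitrary unit vectors, except that $v_{\beta_1}=v_*$.
- Companions have the vector of their unit edge.
- All edges in a column assigned to $(e,S)$ have the vector $v_e/|v_e|$. All other probes and carriers have the vector $v_*$.

Every test has cosine 1, and every non-final relation holds. The final relations read $\langle v_{\beta_i},v_{\beta_j}\rangle=\gamma_{ij}$.

Denote the data by $L_\gamma$. They do not depend on the vectors of the $\beta_i$. They depend on $\gamma$ only through the pairs $\{d_{ij},e_0\}$, so $\gamma\mapsto L_\gamma$ is affine.

**Lemma 12.** *We have $L_\gamma\in\Sigma(T)^*$ if and only if there are unit vectors, indexed by the vertices of $G$, with inner products $\gamma_{ij}$ on the edges of $G$.*

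*Proof.* Such vectors make the configuration above consistent.

Conversely, let $v'$ be consistent with data $L_\gamma$. If all pairs in a set of edges are visible, the data determine the linear dependencies among their vectors. Hence $v'_e=s_ev'_{e_0}$ for scalar $e$. Likewise, each probe in a column assigned to $(e,S)$ has the vector $v'_e/|v'_e|$, and every other probe has the vector $v'_{e_0}$. In particular, $v'_{b_j}=v'_{c_j}$ is a unit vector for $2\le j\le m-2$.

Start from $\langle v'_{a_1},v'_{c_1}\rangle=1$. By (2) and equality in the Cauchy–Schwarz inequality, we obtain $v'_{a_j}=v'_{b_j}$ successively for all $j\ge2$. The relations (3) then give $v'_r=v'_{e_0}$ for every relay. Finally, (1) gives $\langle v'_{\beta_i},v'_{\beta_j}\rangle=\gamma_{ij}$. ∎

**Theorem 13.** *If $F$ takes a negative value, then $T$ is not block SOS decomposable, and $\operatorname{sxdeg}\Sigma(T)\ge M-1$.*

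*Proof.* Let $\mathcal P$ be a partition as in Lemma 3(b).

Suppose that $\mathcal P$ cuts $\{a_j,b_j\}$ for a carrier $a_j$. By $(*)$ it also cuts $\{a_j,c_j\}$. Take the consistent configuration with $\gamma=(1,\dots,1)$ and all $v_{\beta_i}=v_*$, and replace $v_{a_j}$ by zero. This is a $\mathcal P$-configuration. In a repair, the argument of Lemma 12 would give $\langle v'_{a_j},v'_{b_j}\rangle=1$, although $v'_{a_j}=0$. So no such pair is cut.

Next suppose that $\mathcal P$ cuts a pair in one of the six relations (3) and (1) belonging to an edge $ij$ of $G$. Choose $\gamma_{ij}<1$, let all other entries of $\gamma$ be 1, and give every $\beta_l$ the vector $v_*$. Give the vector $v_{d_{ij}}$ to the clusters of those relays on this strip that come after the chosen relation.

Only the chosen relation can now fail, so this is a $\mathcal P$-configuration with data $L_\gamma$. Since $G-ij$ is connected, Lemma 12 shows that it is not repairable.

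Thus all relays and all $\beta_i$ lie in the block of $e_0$, and each carrier lies in the block of its $b_j$. By $(*)$, $\mathcal P$ has one block.

For the second claim, consider the set of $\gamma\in[2\tau^2-1,1]^{E(G)}$ with $L_\gamma\in\Sigma(T)^*$. Require in addition that $\gamma=1$ on one half of each subdivided edge of $K_M$. By Lemma 12, the resulting set is affinely isomorphic to
$$\mathcal E=\{Z\in\mathbb S_+^M\mid Z_{ii}=1,\ Z_{ij}\ge2\tau^2-1\}.$$

Every matrix in $J-\mathcal E$ has zero diagonal and is negative semidefinite on $\mathbf 1^\perp$. Conversely, if $Y$ has zero diagonal and is negative definite on $\mathbf 1^\perp$, then $J-\epsilon Y\in\mathcal E$ for small $\epsilon>0$.

The map $Y\mapsto-Y|_{\mathbf 1^\perp}$ is a linear isomorphism from symmetric matrices with zero diagonal to quadratic forms on $\mathbf 1^\perp$. So the closed cone generated by $J-\mathcal E$ is isomorphic to $\mathbb S_+^{M-1}$. The closure of a cone is its double dual, and (F3) gives
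$$M-1\le\max\{2,\operatorname{sxdeg}\Sigma(T)\}.$$
Since $M\ge4$, the claim follows. ∎

## 6 Block SOS Decomposability Is Hard

Chaining copies of the construction makes all blocks small compared with the whole basis.

**Theorem 14.** *Given a quartic form $F$ with integer coefficients, and integers $M\ge4$ and $R\ge1$ in unary, one can construct in polynomial time a 0/1 support $T$ of quartic forms and a partition $\mathcal P$ of its basis $Q$ with the following properties. The number $N_1=\#Q/R$ does not depend on $R$, and the minimal coordinate projection is the identity. Moreover:*

*(a) If $F\ge0$, then $\mathcal P$ is a proper block SOS support with blocks of size at most $2N_1$. Also, $\Sigma(T)$ is represented exactly by overlapping monomial blocks of size at most $k_0$.*

*(b) Otherwise $T$ is not block SOS decomposable, and $\operatorname{sxdeg}\Sigma(T)\ge M-1$.*

*Proof.* Take $R$ copies of the construction on disjoint sets of variables. For $1\le l<R$, make the pair formed by $\beta_2$ in copy $l$ and $e_0$ in copy $l+1$ visible. This creates no new relation. By Lemma 6, $\mathcal P^*$ has one block. Obtain $\mathcal P$ from the copies of $\mathcal P_0$ by merging blocks along the new pairs.

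Suppose that $F\ge0$ and that a configuration is almost consistent on each copy. Repair the copies separately by Theorem 10. The norms are unchanged, so we can apply orthogonal maps to the copies, one after another, to restore the inner products of the new pairs. Hence $\mathcal P$ is a block SOS support. The new pairs are bridges between the copies of $\Gamma$, so the proof of Proposition 11 applies unchanged. This proves (a).

The SOS cone of one copy is a linear section of $\Sigma(T)$, and by (F1) its decompositions use only monomials of that copy. So a block SOS support of $T$ restricts to one for each copy. It cannot cut the new pairs. Now (b) follows from Theorem 13 and (F3). ∎

**Theorem 15.** *There are absolute constants $k_0$ and $c>0$ such that the following hold for 0/1 supports $T$ of quartic forms, where $N=\#Q$.*

1. *Deciding whether a given partition of $Q$ is a block SOS support of $T$ is $\forall\mathbb R$-complete.*
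2. *Deciding whether $T$ is block SOS decomposable is $\forall\mathbb R$-hard. For each fixed $\varepsilon>0$, it remains so under the promise that $T$ is either indecomposable or has a proper block SOS support with blocks of size at most $N^\varepsilon$.*
3. *It is $\forall\mathbb R$-hard to distinguish $\operatorname{sxdeg}\Sigma(T)\le k_0$ from $\operatorname{sxdeg}\Sigma(T)\ge N^c$. In the first case one may require the formulation to use overlapping monomial blocks.*
4. *There are supports with $N\to\infty$ whose minimal coordinate projection is the identity, but which have proper block SOS supports with blocks of bounded size.*

*Proof.* Apply Theorem 14 and (F4).

For 1, take $M=4$ and $R=1$ to obtain hardness. For membership, (F1) shows that a partition fails exactly when two objects exist. The first is a positive semidefinite Gram matrix whose polynomial $f$ has $S(f)\subseteq T$. The second is a functional $L$ with $L(f)<0$ whose matrix on each block is positive semidefinite. Writing these matrices as products $UU^{\mathrm T}$ gives an existential sentence of polynomial size.

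For 2, take $M=4$ and $R=(2N_1)^{\lceil1/\varepsilon\rceil}$.

For 3, take $R=1$, and let $M$ be the bit size of $F$ plus 4. Then $N\le(M-1)^{1/c}$ for an absolute constant $c>0$.

For 4, take $F=Y_1^4$ and $M=4$, and let $R\to\infty$. ∎

## 7 Conclusion

Block SOS decomposable polynomials are not just those reduced by minimal coordinate projection. That method can leave an arbitrarily large matrix intact when blocks of constant size would suffice. No other polynomial-time algorithm closes the gap unless P = NP: already for quartic forms, the best size of disjoint blocks cannot be approximated within $N^{1-\varepsilon}$. Under the same assumption, the best block size among all exact SDP formulations cannot be approximated within a fixed power of $N$. Unless NP = coNP, exactness of a block structure does not even have short certificates in general.

These are worst-case statements, and our examples are very large. Proposition 5 shows that, for 0/1 supports, minimal coordinate projection can fail to be optimal only when the relations behave differently over $\mathbb Q$ and modulo 2. It would be useful to know the smallest example, and whether such examples arise in applications.

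We have determined the complexity of verifying a partition. For decomposability itself we have proved only hardness, since one must also search over partitions. Whether that problem belongs to $\forall\mathbb R$ remains open.
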